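\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\BR}{\mathbf{BR}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Ge}{\mathcal{G}_E}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A Short Proof of the Contraction Criterion for Energy Efficiency Games in MIMO Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the game in which the links of a Multiple-Input Multiple-Output (MIMO) interference channel each maximize their own energy efficiency. Thiran, Stupia and Vandendorpe gave a criterion for a unique Nash equilibrium and for the convergence of asynchronous waterfilling. It bounds the sensitivity of the optimal powers in terms of the spectral radius of an interference matrix. We derive it from two elementary lemmas, without projections, a matrix mean-value theorem or quasi-variational inequalities. The proof applies to direct channels of any nonzero rank when the interference matrix is computed over all feasible strategies, and it yields a weaker sufficient condition and an explicit contraction modulus. The original statement uses full-power strategies only. We prove that version too, except for networks containing both a rank-one link and a link of higher rank whose direct channel is not full-row rank. A two-link example shows that it can be false for such networks.
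\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{hen} several links share a band without coordination, each can only adapt its transmit covariance to the interference it measures. Such a scheme is predictable if the resulting game has a single Nash Equilibrium (NE) which the local updates reach. If the links maximize their rate, they always spend their whole power budget. If they maximize their Energy Efficiency (EE), interference changes both the power they spend and the directions in which they spend it. We show that one inequality controls the two effects together.

\subsection{Related Works}
Iterative waterfilling for the rate game goes back to \cite{yu}. Scutari, Palomar and Barbarossa treated square nonsingular MIMO channels in \cite{spb08} and arbitrary ones in \cite{spb09}. They write the Best Response (BR) as a projection and prove that, under low interference, it is a contraction in a weighted block-maximum norm. For tall channels, they develop a mean-value theorem for complex matrix-valued functions.

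EE games on parallel channels are studied in \cite{miao,bacci,stupia}, and a MIMO condition of a different type is given in \cite{pan}. Our subject is the main result of Thiran, Stupia and Vandendorpe \cite[Props.~4--6]{tsv}. Its proof, the only one we know of, passes to a pseudo-game and splits the variation of the BR into two parts by means of an intermediate projection. One part is bounded by a lemma on projections onto moving sets \cite[Lemma~4]{tsv}, and the other by the contraction theorem \cite[Thm.~7]{spb09}. A second criterion \cite[Prop.~3]{tsv} is obtained separately, from the Quasi-Variational Inequality (QVI) theory of \cite{ns}.

\subsection{Contributions}
We replace these tools with two lemmas, each proven in a few lines.
\begin{itemize}
\item Lemma~\ref{lem:wf} compares two waterfilling solutions whose noise matrices and powers both differ. It adapts the usual monotonicity proof that projections are nonexpansive. The additional step is to keep the two water levels and absorb their difference by completing a square.
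\item Lemma~\ref{lem:noise} expresses the variation of the effective noise exactly, so that no mean-value theorem is needed. It is the classical formula for a difference of inverses, applied twice.
\end{itemize}
The two effects then add in squares. This weakens the condition of \cite{tsv} and gives an explicit modulus below one, hence the linear rate. The QVI criterion follows from the same inequality. The rank reduction and the choice of norm are taken from \cite{spb08,spb09,tsv}, and the asynchronous argument from \cite{bt}. We include the short proofs, so no result of these works is assumed.

For tall channels, the statement of \cite{tsv} needs a correction: its interference matrix is a maximum over full-power strategies, although EE players may use less power. We take the maximum over all feasible strategies. Proposition~\ref{prop:full} recovers the original statement outside one class of networks, and disproves it by an example within that class.

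\subsection{Organization}
Section~\ref{sec:model} defines the game and Section~\ref{sec:br} proves the two lemmas. Uniqueness is deduced in Section~\ref{sec:ne} and convergence in Section~\ref{sec:algo}. The appendices concern only the correction just described.

\subsection{Notations}
Vectors and matrices are in boldface. We write $\succeq$ for the semidefinite order and $\geq$ for the componentwise order. The symbols $\rho$, $\sigma_{\max}$, $\lambda_{\min}$ and $\|\cdot\|_F$ stand for the spectral radius, largest singular value, smallest eigenvalue and Frobenius norm. For Hermitian matrices, $\langle\m A,\m B\rangle\triangleq\Tr(\m{AB})$. If $\m A,\m B\succeq\m0$, this number is nonnegative, and it vanishes only if $\m{AB}=\m0$. Logarithms are natural.

\section{System Model}\label{sec:model}
There are $K\geq2$ links, also called players. The complex matrix $\m H_{qr}$ is the channel from transmitter $r$ to receiver $q$. Link $q$ has $n_{R_q}$ receive antennas, a direct channel $\m H_{qq}$ of rank $r_q\geq1$, a noise covariance $\m R_{n_q}\succ\m0$, a circuit power $\Psi_q>0$ and a budget $P_q>0$. Its strategy is a transmit covariance in
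\[
\cQ_q\triangleq\{\m Q_q\succeq\m0:\ \Tr\m Q_q\leq P_q\}.
\]
A profile is an element $\m Q=(\m Q_1,\dots,\m Q_K)$ of $\cQ\triangleq\prod_q\cQ_q$. The interference-plus-noise covariance and the rate of link $q$ are
\begin{align}
\m R_{-q}(\m Q)&\triangleq\m R_{n_q}+\sum_{r\neq q}\m H_{qr}\m Q_r\m H_{qr}^H,\label{eq:R}\\
R_q(\m Q)&\triangleq\log\det\big(\m I+\m H_{qq}^H\m R_{-q}^{-1}(\m Q)\m H_{qq}\m Q_q\big).
\end{align}
In the game $\Ge$, player $q$ chooses $\m Q_q\in\cQ_q$ to maximize its EE, namely $R_q(\m Q)/(\Psi_q+\Tr\m Q_q)$. An NE is a profile in which every strategy is a BR to the others.

\section{Best Response Analysis}\label{sec:br}
We first recall the standard description of the BR, and then bound its variation.

\subsection{Full-Column Rank Game}\label{sub:red}
Let the columns of $\m V_q$ be an orthonormal basis of the range of $\m H_{qq}^H$, and let $\m\Pi=\m V_q\m V_q^H$. Replacing $\m Q_q$ by $\m\Pi\m Q_q\m\Pi$ preserves the rate of player $q$, and strictly lowers the trace unless the two matrices are equal. Since a BR has positive rate, it is of the form $\m V_q\m X\m V_q^H$. As in \cite{spb09,tsv}, we therefore replace each $\m H_{qr}$ by $\m H_{qr}\m V_r$ and use $r_q\times r_q$ strategies, which preserves the equilibria.

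From now on, all symbols refer to this reduced game (they are overlined in \cite{tsv}). Each $\m H_{qq}$ is now full-column rank, so the \emph{effective noise}
\begin{equation}
\m N_q(\m Q)\triangleq\big(\m H_{qq}^H\m R_{-q}^{-1}(\m Q)\m H_{qq}\big)^{-1}\succ\m0
\end{equation}
is well defined. It does not depend on $\m Q_q$, and
\[
R_q=\log\det(\m N_q+\m Q_q)-\log\det\m N_q .
\]

\subsection{Best Response and Power Mapping}
Fix the other strategies, and let $\nu$ be the maximum EE of player $q$ on the compact set $\cQ_q$. As observed by Dinkelbach \cite{dink}, the maximizers of the ratio are those of
\begin{equation}\label{eq:dink}
R_q-\nu\,(\Psi_q+\Tr\m Q_q),
\end{equation}
whose maximum is zero. This function is strictly concave in $\m Q_q$. There is thus a unique best response $\BR_q(\m Q)$, and it depends on $\m Q$ only through $\m N_q(\m Q)$. The NE are the fixed points of $\BR\triangleq(\BR_q)_q:\cQ\to\cQ$.

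The \emph{power mapping} is $\hat{\m p}\triangleq(\hat P_q)_q$, with $\hat P_q(\m Q)\triangleq\Tr\BR_q(\m Q)$.\footnote{This equals the quantity $\min(P_q,P_q^*)$ of \cite{tsv}, where $P_q^*$ is the optimal power without a budget. If $P_q^*<P_q$, the unconstrained optimum is feasible and is the BR. If $\hat P_q<P_q$, the BR maximizes \eqref{eq:dink} locally, hence globally, on the semidefinite cone, so it is the unconstrained optimum. Otherwise, $\hat P_q=P_q\leq P_q^*$.} Since the denominator of the EE depends only on the trace, the BR maximizes the rate among the strategies of trace $\hat P_q(\m Q)$.

\subsection{Variation of the Best Response}
\begin{lemma}[Waterfilling inequality]\label{lem:wf}
Let $\m N\succ\m0$, and let $\m B$ maximize $\log\det(\m N+\m X)$ over all $\m X\succeq\m0$ of trace $p$. Let $\m N'$, $\m B'$ and $p'$ be related in the same way. Then
\[
\|\m B-\m B'\|_F^2\leq\|\m N-\m N'\|_F^2+(p-p')^2 .
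\]
\end{lemma}
\begin{proof}
Put $\m F=\m N+\m B$ and $\mu=\lambda_{\min}(\m F)$, and let $\m v$ be a unit eigenvector for $\mu$. The derivative of the objective at $\m B$ towards $p\,\m v\m v^H$ is nonpositive, which reads $\langle\mu^{-1}\m I-\m F^{-1},\m B\rangle\leq0$. Both matrices are positive semidefinite, so their product vanishes. This is the classical waterfilling condition
\begin{equation}\label{eq:wf}
\m F\m B=\mu\m B .
\end{equation}
Define $\m F'$ and $\mu'$ likewise. By \eqref{eq:wf}, $\langle\m F,\m B\rangle=\mu p$ and $\langle\m F',\m B'\rangle=\mu'p'$. As $\m F\succeq\mu\m I$ and $\m F'\succeq\mu'\m I$, we also have $\langle\m F,\m B'\rangle\geq\mu p'$ and $\langle\m F',\m B\rangle\geq\mu'p$. With $\m M=\m F-\m F'$ and $\m D=\m B-\m B'$, these relations give
\[
\langle\m M,\m D\rangle\leq(\mu-\mu')(p-p').
\]
A smallest eigenvalue is a minimum of Rayleigh quotients, so $|\mu-\mu'|\leq\sigma_{\max}(\m M)\leq\|\m M\|_F$. Since $\m N-\m N'=\m M-\m D$,
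\begin{align*}
\|\m N-\m N'\|_F^2
&\geq\|\m D\|_F^2+(\mu-\mu')^2-2(\mu-\mu')(p-p')\\
&\geq\|\m D\|_F^2-(p-p')^2 .\qedhere
\end{align*}
\end{proof}

It remains to compare two effective noises. For $r\neq q$, we use the same matrices as \cite{tsv}:
\begin{equation}
\m G_{qr}(\m Q)\triangleq\m N_q(\m Q)\,\m H_{qq}^H\,\m R_{-q}^{-1}(\m Q)\,\m H_{qr}.
\end{equation}

\begin{lemma}[Noise identity]\label{lem:noise}
For all $\m Q,\m Q'\in\cQ$,
\[
\m N_q(\m Q)-\m N_q(\m Q')=\sum_{r\neq q}\m G_{qr}(\m Q)(\m Q_r-\m Q_r')\m G_{qr}^H(\m Q').
\]
\end{lemma}
\begin{proof}
Write $\m H,\m R,\m N$ for $\m H_{qq},\m R_{-q}(\m Q),\m N_q(\m Q)$, and use primes for the values at $\m Q'$. Then
\begin{align*}
\m N-\m N'&=\m N\big(\m N'^{-1}-\m N^{-1}\big)\m N'\\
&=\m N\m H^H\big(\m R'^{-1}-\m R^{-1}\big)\m H\m N'\\
&=\m N\m H^H\m R^{-1}(\m R-\m R')\m R'^{-1}\m H\m N'.
\end{align*}
Expanding $\m R-\m R'$ by \eqref{eq:R} gives the identity.
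\end{proof}

\section{Nash Equilibrium Problem}\label{sec:ne}
The \emph{interference matrix} $\m S$ has zero diagonal and entries
\begin{equation}\label{eq:S}
[\m S]_{qr}\triangleq\max_{\m Q\in\cQ}\sigma_{\max}^2\big(\m G_{qr}(\m Q)\big),\qquad r\neq q .
\end{equation}
If $\m H_{qq}$ is square, then $\m G_{qr}=\m H_{qq}^{-1}\m H_{qr}$ is constant. For square direct channels, $\m S$ is therefore exactly the matrix of \cite[Props.~3 and~4]{tsv}.

Given $\m Q,\m Q'\in\cQ$, define the vectors $\m d$ and $\boldsymbol\delta$ by
\[
d_q=\|\m Q_q-\m Q_q'\|_F,\qquad \delta_q=|\hat P_q(\m Q)-\hat P_q(\m Q')| .
\]
Lemma~\ref{lem:noise} and the bound $\|\m{AXC}\|_F\leq\sigma_{\max}(\m A)\sigma_{\max}(\m C)\|\m X\|_F$ give $\|\m N_q(\m Q)-\m N_q(\m Q')\|_F\leq[\m{Sd}]_q$. Hence, by Lemma~\ref{lem:wf},
\begin{equation}\label{eq:key}
\|\BR_q(\m Q)-\BR_q(\m Q')\|_F^2\leq[\m{Sd}]_q^2+\delta_q^2 .
\end{equation}

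\subsection{Existence and Uniqueness}
For a weight vector $\m w>\m0$, let
\[
\|\m Q\|_{F,\m w}\triangleq\max_q\frac{\|\m Q_q\|_F}{w_q},\qquad
\|\m u\|_{\infty,\m w}\triangleq\max_q\frac{|u_q|}{w_q}.
\]

\begin{proposition}[Contraction of the BR]\label{prop:main}
Let $\m w>\m0$ and $\alpha,L\geq0$ satisfy $\m{Sw}\leq\alpha\m w$ and, for all $\m Q,\m Q'\in\cQ$,
\[
\|\hat{\m p}(\m Q)-\hat{\m p}(\m Q')\|_{\infty,\m w}\leq L\,\|\m Q-\m Q'\|_{F,\m w}.
\]
Put $\beta=\sqrt{\alpha^2+L^2}$. Then, for all $\m Q,\m Q'\in\cQ$,
\begin{equation}\label{eq:contr}
\|\BR(\m Q)-\BR(\m Q')\|_{F,\m w}\leq\beta\,\|\m Q-\m Q'\|_{F,\m w}.
\end{equation}
If $\beta<1$, the game $\Ge$ has exactly one NE.
\end{proposition}
\begin{proof}
Let $c=\|\m Q-\m Q'\|_{F,\m w}$. Then $\m d\leq c\,\m w$, so $\m{Sd}\leq\alpha c\,\m w$, while $\boldsymbol\delta\leq Lc\,\m w$. The right side of \eqref{eq:key} is thus at most $(\beta c\,w_q)^2$, which is \eqref{eq:contr}. The last claim is Banach's fixed-point theorem on the closed set $\cQ$.
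\end{proof}

The criterion of \cite{tsv} is a special case. Its strict inequality is meant for distinct profiles, and its Perron vector must be positive for the norms to be defined.

\begin{corollary}[Contraction criterion]\label{cor:tsv}
Let $\m w>\m0$ satisfy $\m{Sw}=\rho\,\m w$, with $\rho=\rho(\m S)$. Suppose that, for all $\m Q\neq\m Q'$ in $\cQ$,
\begin{equation}\label{eq:cond}
\|\hat{\m p}(\m Q)-\hat{\m p}(\m Q')\|_{\infty,\m w}<(1-\rho)\,\|\m Q-\m Q'\|_{F,\m w}.
\end{equation}
Then \eqref{eq:contr} holds with some $\beta<1$, and $\Ge$ has exactly one NE. One can take $\beta=\sqrt{1-2\rho(1-\rho)}$ if $\rho>0$, and $\beta=0$ if $\rho=0$.
\end{corollary}
\begin{proof}
Condition \eqref{eq:cond} forces $\rho<1$. If $\rho>0$, take $\alpha=\rho$ and $L=1-\rho$. If $\rho=0$, then $\m{Sw}=\m0$ gives $\m S=\m0$. By Lemma~\ref{lem:noise}, every $\m N_q$ is then constant, and so is $\BR$.
\end{proof}

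Proposition~\ref{prop:main} tolerates a more sensitive power mapping than \eqref{eq:cond}. For $\rho=0.8$, it allows any $L<0.6$, whereas \eqref{eq:cond} requires a Lipschitz constant of at most $0.2$.

\subsection{The QVI Criterion}
Inequality \eqref{eq:key} can also be used with the Euclidean norm $\|\m Q-\m Q'\|_F=\|\m d\|_2$. Let $\m S^s\triangleq(\m S+\m S^T)/2$.

\begin{proposition}[Euclidean criterion]\label{prop:qvi}
If, for all $\m Q\neq\m Q'$ in $\cQ$,
\[
\|\hat{\m p}(\m Q)-\hat{\m p}(\m Q')\|_2<\big(1-\rho(\m S^s)\big)\|\m Q-\m Q'\|_F,
\]
then $\Ge$ has exactly one NE.
\end{proposition}
\begin{proof}
The hypothesis and \eqref{eq:key} make $\BR$ continuous on the compact convex set $\cQ$, so Brouwer's theorem gives an NE. For two distinct NE, \eqref{eq:key} would give $\m d\leq\m{Sd}+\boldsymbol\delta$. Multiplying by $\m d^T$ yields the contradiction
\[
\|\m d\|_2^2\leq\rho(\m S^s)\|\m d\|_2^2+\|\m d\|_2\|\boldsymbol\delta\|_2<\|\m d\|_2^2 .\qedhere
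\]
\end{proof}

This contains \cite[Prop.~3]{tsv}, where the direct channels are square and the constant is further divided by $\sigma_{\max}(\m I+\m S)\geq1$.

\subsection{The Full-Power Interference Matrix}
Let $\m S^\partial\leq\m S$ be obtained by restricting the maximum in \eqref{eq:S} to the profiles with $\Tr\m Q_s=P_s$ for all $s$. This is the natural domain in the rate game, and it is the one written in \cite[Props.~5 and~6]{tsv}. Call a network \emph{mixed} if it has both a player $s$ with $r_s=1$ and a player $q$ with $2\leq r_q<n_{R_q}$.

\begin{proposition}[Full-power version]\label{prop:full}
Replace $\m S$ by $\m S^\partial$ in Corollary~\ref{cor:tsv}.
\begin{enumerate}
\item[(i)] The corollary remains true for every network that is not mixed.
\item[(ii)] There is a mixed two-player network which satisfies its hypotheses and has at least two NE.
\end{enumerate}
\end{proposition}
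\begin{proof}
See Appendix~\ref{app:full} for (i) and Appendix~\ref{app:ex} for (ii).
\end{proof}

The reason for (ii) is that a receiver with spare antennas nearly cancels a strong rank-one interferer. Evaluating $\m G_{qr}$ at full power then understates the coupling at the lower power which that interferer actually uses.

\section{Iterative Algorithm}\label{sec:algo}
In the asynchronous EE Iterative WaterFilling Algorithm (EE-IWFA) of \cite{tsv}, player $q$ updates at the times in a set $\mathcal T_q\subseteq\{0,1,\dots\}$. At such a time $t$, it sees the strategy that player $r$ held at a time $\tau_r^q(t)\in\{0,\dots,t\}$. Starting from $\m Q^{(0)}\in\cQ$,
\[
\m Q_q^{(t+1)}=
\begin{cases}
\BR_q\Big(\big(\m Q_r^{(\tau_r^q(t))}\big)_{r\neq q}\Big)&\text{if }t\in\mathcal T_q,\\
\m Q_q^{(t)}&\text{otherwise.}
\end{cases}
\]
We make the usual total asynchronism assumption \cite{bt}: each $\mathcal T_q$ is infinite, and $\tau_r^q(t)\to\infty$ along $\mathcal T_q$.

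A player may stay idle for arbitrarily long, so progress must be counted in rounds. Set $t_0=0$. Let $t_{k+1}$ be the least integer such that every player has an update in $[t_k,t_{k+1})$ which, like all its later updates, uses only strategies held at times $\geq t_k$. The assumption makes every $t_k$ finite.

\begin{proposition}[Linear convergence]\label{prop:algo}
Suppose that \eqref{eq:contr} holds with $\beta<1$, as it does under Corollary~\ref{cor:tsv} or Proposition~\ref{prop:full}(i). Let $\m Q^\star$ be the NE and $\varepsilon(t)\triangleq\|\m Q^{(t)}-\m Q^\star\|_{F,\m w}$. Then
\[
\varepsilon(t)\leq\beta^k\varepsilon(0)\qquad\text{for all }t\geq t_k .
\]
\end{proposition}
\begin{proof}
We follow the standard induction of \cite{bt}. As $\BR_q$ ignores the $q$th block, \eqref{eq:contr} gives, for $t\in\mathcal T_q$,
\begin{equation}\label{eq:step}
\|\m Q_q^{(t+1)}-\m Q_q^\star\|_F\leq\beta\,w_q\max_{r\neq q}\varepsilon\big(\tau_r^q(t)\big).
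\end{equation}
Induction on $t$ gives $\varepsilon(t)\leq\varepsilon(0)$, which is the case $k=0$. For $t\geq t_{k+1}$, each block of $\m Q^{(t)}$ was produced by an update using only times $\geq t_k$. Thus \eqref{eq:step} carries the bound from $k$ to $k+1$.
\end{proof}

If every player updates at least once in any $T$ consecutive steps and all delays are at most $D$, then $t_{k+1}\leq t_k+T+D$. In that case, $\varepsilon(t)\leq\beta^{\lfloor t/(T+D)\rfloor}\varepsilon(0)$.

The algorithm may also be started in the original, unreduced game. By Section~\ref{sub:red}, all iterates from time $t_1$ on are of reduced form. The same induction, begun at $k=1$, bounds $\varepsilon(t)$ for $t\geq t_k$ by $\beta^{k-1}$ times the diameter of $\cQ$.

\section{Conclusion}
A completed square and a difference of inverses give the bound \eqref{eq:key} on the variation of the BR. With the interference matrix \eqref{eq:S}, this bound implies both uniqueness criteria of \cite{tsv} and, under the contraction criterion, linear convergence per round of the EE-IWFA. The full-power matrix can be used instead when the network is not mixed, but not in general. As in \cite{tsv}, the sensitivity of the power mapping remains a hypothesis, and we have not estimated it from the channels.

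\appendices
\section{Networks That Are Not Mixed}\label{app:full}
We show that \eqref{eq:key} holds with $\m S^\partial$ for each player $q$. If $r_q=1$, then $\BR_q=\hat P_q$ and the inequality is trivial. If $r_q=n_{R_q}$, each $\m G_{qr}$ is constant, so the $q$th rows of $\m S$ and $\m S^\partial$ agree. Otherwise, since the network is not mixed, $r_s\geq2$ for every $s$. We prove that the rows agree in this case too.

Fix $\m Q\in\cQ$ and a unit vector $\m u\in\mathbb C^{r_q}$, and use the abbreviations from the proof of Lemma~\ref{lem:noise}. Put $\m x=\m R^{-1}\m{HNu}$, so that
\[
\m H^H\m x=\m u,\qquad \m G_{qr}^H(\m Q)\m u=\m H_{qr}^H\m x .
\]
As $r_s\geq2$, we can choose for each $s$ a vector $\m z_s\perp\m H_{qs}^H\m x$ with $\|\m z_s\|_2^2=P_s-\Tr\m Q_s$. The profile $\m Q_s'=\m Q_s+\m z_s\m z_s^H$ has full power, and
\[
\m R'\m x=\m R\m x=\m{HNu}.
\]
Multiplying by $\m N'\m H^H\m R'^{-1}$ gives $\m N'\m u=\m N\m u$. Hence $\m x=\m R'^{-1}\m H\m N'\m u$, and so $\m G_{qr}^H(\m Q')\m u=\m G_{qr}^H(\m Q)\m u$. Taking norms and maximizing over $\m u$ and $\m Q$ yields $[\m S]_{qr}\leq[\m S^\partial]_{qr}$, as required.

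The proofs of Proposition~\ref{prop:main} and Corollary~\ref{cor:tsv} now apply with $\m S^\partial$. In the case $\m S^\partial=\m0$, use Lemma~\ref{lem:noise} with a full-power $\m Q$ to see that every $\m N_q$ is constant.

\section{A Mixed Network with Two Equilibria}\label{app:ex}
Take
\[
\m H_{11}=\begin{bmatrix}1&0\\0&1\\0&0\end{bmatrix},\quad
\m H_{12}=\begin{bmatrix}0\\3\\1\end{bmatrix},\quad
\m H_{21}=\begin{bmatrix}7&0\end{bmatrix},
\]
with $\m H_{22}=1$, $\m R_{n_1}=\diag(8,1,1)$, $\m R_{n_2}=1$, $(P_1,P_2)=(1,41)$ and $(\Psi_1,\Psi_2)=(9,1)$. Write $x=[\m Q_1]_{11}\in[0,1]$ and $y=\m Q_2\in[0,41]$. Direct computation gives
\begin{align*}
\m N_1&=\diag\Big(8,\frac{1+10y}{1+y}\Big),&
\m G_{12}&=\begin{bmatrix}0&\frac{3}{1+y}\end{bmatrix}^T,\\
\m N_2&=1+49x,&
\m G_{21}&=\begin{bmatrix}7&0\end{bmatrix}.
\end{align*}
Thus $[\m S^\partial]_{12}=1/196$ and $[\m S^\partial]_{21}=49$. The spectral radius of $\m S^\partial$ is $1/2$, with Perron vector $\m w=(1,98)^T$.

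\emph{Player 1.} Since $\m N_1\succeq\m I$, its rate is at most $\Tr\m Q_1\leq1$, so its optimal EE is $\nu\leq1/9$. If its BR $\m B$ had trace below $1$, then $\mu=\lambda_{\min}(\m N_1+\m B)<9$. Adding power along a corresponding eigenvector would increase \eqref{eq:dink}, with derivative $1/\mu-\nu>0$. Hence $\hat P_1\equiv1$, and the BR waterfills one unit of power over $\m N_1$. The second noise level is at most $7$ for $y\leq2$ and at least $9$ for $y\geq8$. Therefore
\begin{equation}\label{eq:br1}
\BR_1=\begin{cases}\diag(0,1)&\text{if }y\leq2,\\ \diag(1,0)&\text{if }y\geq8.\end{cases}
\end{equation}

\emph{Player 2.} With $n=1+49x$, its EE is $\log(1+y/n)/(1+y)$. The derivative in $y$ has the sign of $1-n\,h(y/n)$, where
\[
h(\xi)=(1+\xi)\log(1+\xi)-\xi
\]
increases from $0$ to $\infty$ on $[0,\infty)$. So $\hat P_2=\min(41,y^*(n))$, where $y^*(n)=n\xi$ and $h(\xi)=1/n$. From $h(e-1)=1$ and $h(\xi)\leq\xi^2/2$, we get $\xi\leq e-1$ for all $n\geq1$, and
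\begin{equation}\label{eq:br2}
y^*(1)=e-1<2,\qquad y^*(50)\geq10 .
\end{equation}
Since $\xi/\log(1+\xi)$ increases from $1$, implicit differentiation gives
\[
\frac{dy^*}{dn}=\frac{\xi}{\log(1+\xi)}-1\in[0,\,e-2].
\]

Consequently, for $\m Q\neq\m Q'$,
\[
\|\hat{\m p}(\m Q)-\hat{\m p}(\m Q')\|_{\infty,\m w}\leq\frac{49(e-2)}{98}\,|x-x'|<\frac12\|\m Q-\m Q'\|_{F,\m w},
\]
which is \eqref{eq:cond} for $\m S^\partial$. Yet, by \eqref{eq:br1} and \eqref{eq:br2}, both
\[
\big(\diag(0,1),\,e-1\big)\quad\text{and}\quad\big(\diag(1,0),\,\min(41,y^*(50))\big)
\]
are NE. The EE-IWFA started at either of them stays there.

\end{document}
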